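# Sharp Limits on the Energy Saved by Superiorization in Distributed Optimization "Over-the-Air"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superiorization has been proposed for saving transmit energy in decentralized optimization "over-the-air": summable perturbations make the iterates sparse, and zero entries need not be transmitted. This paper determines how much can be saved in the long run. We study the scheme of Agrawal, Cavalcante, Yukawa, and Stańczak with Gaussian receiver noise, reciprocal mean gains, a solution set with nonempty interior, and nonincreasing step sizes $\beta_i$ that are square summable but not summable. For every causal rule with summable perturbations, two limits hold almost surely. The iterations in which some agent has a zero entry have finite total step size, and the data energy spent on each coordinate grows faster than $(\sum_{i\le n}\beta_i)^2$. For the step-size exponent $0.51$ used by those authors, only $o(n^{0.51})$ of the first $n$ iterations contain a zero, and every coordinate costs more than any multiple of $n^{0.98}$. For regularly decaying step sizes with exponent in $(1/2,1)$, the limits are sharp on coordinates that the problem does not involve. There, an integral test characterizes the attainable growth of the energy. Under a regularly decaying perturbation budget, we also find the minimum energy with its exact constant, except at one critical exponent, where the constant jumps by a factor equal to the number of agents. Finally, a vanishing dead zone in the encoder escapes the energy bound: it preserves convergence and can silence such coordinates with high probability.

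## I. Introduction

Energy is a scarce resource in wireless multiagent systems, and distributed algorithms spend it at every exchange of estimates. With noncoherent over-the-air function computation (OTA-C), an agent conveys a nonnegative number by transmitting a proportional amount of energy. The cost of an iteration then depends on the iterate itself, so the optimization algorithm has some control over it.

### A. Sparsity as a means of saving energy

Agrawal, Cavalcante, Yukawa, and Stańczak [1] combine the adaptive projected subgradient method (APSM) [3] with a consensus step based on OTA-C. Their convergence analysis allows summable perturbations of the iterates. Following the superiorization methodology [4], they use this freedom to promote sparsity. In their experiments about 90% of the entries are zero, and about 80% of the energy is saved. Similar figures are reported in [2].

The convergence theorem concerns an infinite horizon, and the savings are measured over a finite one. We ask whether the savings can last under the conditions of the theorem, possibly with better perturbations. The obstacle is that the perturbations have a finite total size, whereas receiver noise keeps disturbing every coordinate, including those on which nobody transmits.

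### B. Summary of contributions

Write $t_n:=\sum_{i\le n}\beta_i$, and let $E_n$ be the normalized data energy that the network spends on one coordinate in $n$ iterations. Our results hold under the assumptions in Section III, which include Gaussian receiver noise, reciprocal mean gains, and the interior condition of [1, Theorem 1(iv)].

Theorem 1 applies to every coordinate and every causal summable perturbation, even one computed centrally. Almost surely, the iterations that contain a zero entry have finite total step size, and $E_n/t_n^2\to\infty$.

Theorem 2 and Corollary 1 show that these limits are sharp. They concern step sizes of order $i^{-a}$ with $1/2<a<1$, and *idle* coordinates, on which the costs do not depend and which are constrained only to $[0,1]$. For a slowly growing function $\omega$, energy $O(t_n^2\omega(t_n))$ is attainable if and only if $\int^\infty dt/(t\omega(t))<\infty$. If the perturbations are limited by a summable budget $\zeta_i$ of order $i^{-b}$, with $b<a+1/2$ and $b\ne3a/2$, then the minimum energy is asymptotic to

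$$\frac{N_*s^2}{2}\sum_{i\le n}\frac{\beta_i^2}{\zeta_i},\qquad N_*=\begin{cases}1,&b>3a/2,\\ N,&b<3a/2.\end{cases}$$

Here $N$ is the number of agents and $s^2$ is the variance of the decoded receiver noise. Plain soft thresholding, started from zero at a late index, attains this value with high probability. With faster decaying budgets, an idle coordinate almost surely has a positive limit (Proposition 1).

Theorem 3 shows that the energy bound can be avoided by changing the encoder. With a vanishing dead zone the agents still converge to a common point. A dead zone of width $i^{-c}$ can silence idle coordinates with high probability if $c<2a-1$, and it cannot do so otherwise.

### C. Related existing studies

Studies of superiorization show that summable perturbations preserve convergence [4], [5], convergence rates [6], or boundedness [7]. Studies of noncoherent OTA-C consensus analyze convergence and optimize transmit powers [1], [2], [8], [9]. We know of no earlier lower bound on the energy or the density of superiorized iterates.

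The closest phenomenon occurs in stochastic optimization. Projected and proximal stochastic gradient methods can fail to identify a sparsity pattern that dual averaging does identify [10]–[12]. In that setting the regularizer and the noise enter with the same step size, and the iterate keeps leaving zero and returning to it. Here the regularizer has a finite budget, and zeros become rare under every rule for spending it. Our dead zone borrows from dual averaging the idea of thresholding the output while keeping the internal state.

Several of our tools are classical. Fejér monotonicity with respect to a ball gives finite length [13, Chapter 5]. Lemma 3 is a discrete form of Tanaka's formula, and the cost of confining a diffusion is the subject of finite-fuel control [14]. The constant in Theorem 2 has the form of Kingman's heavy-traffic formula [15], and our proof follows the drift method for state-space collapse [16].

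Sections II and III give the notation and the system. Section IV states the limits of superiorization, and Section V treats the dead zone. Section VI applies the results to the step sizes of [1]. All proofs are in Section VIII.

## II. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $v[m]$ for the $m$th entry of $v$, and $z_+:=\max(z,0)$. Given a filtration $(\mathcal F_i)$, the symbols $\mathbb E_i$ and $\mathbb P_i$ denote conditioning on $\mathcal F_i$. We abbreviate "almost surely" to a.s. Positive constants $C$ and $c_0$ may change from line to line. A mapping $T$ is *quasi-nonexpansive* if $\|T(h)-v\|\le\|h-v\|$ for every $h$ and every fixed point $v$.

**Definition 1.** A positive sequence $(v_i)$ has *order* $i^{p}$ if $v_i=i^{p+o(1)}$ and $v_{i+1}/v_i=1+O(1/i)$.

We use the following standard facts [17].

- **(P1)** A martingale that is bounded in $L^2$ converges a.s.
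- **(P2)** (Kronecker) If $\sum_i u_i/v_i$ converges and $0<v_i\uparrow\infty$, then $\sum_{i\le n}u_i=o(v_n)$.
- **(P3)** If $R_i\in[0,C]$ is $\mathcal F_{i+1}$-measurable, then a.s. $\sum_iR_i$ and $\sum_i\mathbb E_iR_i$ converge or diverge together.
- **(P4)** If events $A_n\in\mathcal F_\infty$ satisfy $\mathbb P_n(A_n)\ge c_0$ for all large $n$, then a.s. infinitely many of them occur. This follows from Lévy's zero-one law.

## III. System and Problem Description

There are $N\ge2$ agents. At iteration $i$, agent $k$ has a convex cost $\Theta_{k,i}:\mathbb R^M\to[0,\infty)$ and a quasi-nonexpansive mapping $T_{k,i}:\mathbb R^M\to[0,1]^M$. The scheme of [1] is

$$\lambda_{k,i}=T_{k,i}(h_{k,i}-\alpha_{k,i}+\pi_{k,i}),\qquad h_{k,i+1}=\lambda_{k,i}+\beta_i\,y_{k,i}. \tag{1}$$

The vector $\pi_{k,i}$ is the perturbation, and $y_{k,i}$ is the output of the OTA-C protocol. The APSM step is $\alpha_{k,i}:=\mu_{k,i}\Theta_{k,i}(h_{k,i})\,\Theta'_{k,i}/\|\Theta'_{k,i}\|^2$, where $\mu_{k,i}\in(0,2)$ and $\Theta'_{k,i}$ is a subgradient at $h_{k,i}$. It is zero if $\Theta'_{k,i}=0$. The $\sigma$-algebra $\mathcal F_i$ contains everything that precedes the transmissions of iteration $i$.

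**Assumption 1.**

(i) There is a closed ball, with center $u$ and radius $\varrho>0$, whose points are zeros of every $\Theta_{k,i}$ and fixed points of every $T_{k,i}$.

(ii) The sequence $\beta_i\in(0,1]$ is deterministic and nonincreasing, with $\sum_i\beta_i=\infty$ and $\sum_i\beta_i^2<\infty$.

(iii) Each $\pi_{k,i}$ is $\mathcal F_i$-measurable, and $\sum_i\|\pi_{k,i}\|<\infty$ a.s.

*Remark 1.* Part (i) is hypothesis (c) of [1, Theorem 1(iv)]. Some such hypothesis is needed, because a constraint could otherwise force a coordinate to be zero. Part (iii) includes the causal *bounded perturbations* of [1], namely $\pi_{k,i}=\zeta_iz_{k,i}$ with $\sum_i\zeta_i<\infty$ and $(z_{k,i})$ bounded a.s.

The protocol treats each coordinate separately. Fix a coordinate $m$, and let $x_i\in[0,1]^N$ have entries $x_{k,i}:=\lambda_{k,i}[m]$. Let $f_i(z):=(z-\tau_i)_+$, where $\tau_i\ge0$ is deterministic. The protocol of [1] has $\tau_i\equiv0$, and we assume this except in Section V. For $r=1,\dots,B$, agent $k$ receives a data symbol and a pilot symbol:

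$$q_k(r)=\sum_{j\ne k}\xi_{jk}(r)\sqrt{Pf_i(x_{j,i})}\,U_j(r)+w_k(r),\qquad q'_k(r)=\sum_{j\ne k}\xi'_{jk}(r)\sqrt P\,U'_j(r)+w'_k(r).$$

With a fixed gain $\gamma>0$, it computes

$$y_{k,i}[m]=\gamma\Big(\frac1B\sum_r|q_k(r)|^2-\sigma^2\Big)-\gamma f_i(x_{k,i})\Big(\frac1B\sum_r|q'_k(r)|^2-\sigma^2\Big). \tag{2}$$

The pilots may be shared by all coordinates.

**Assumption 2.** At each iteration $i$, the fading coefficients, the phases, and the noise samples form three families that are independent of each other and of $\mathcal F_i$.

(i) The noise samples are i.i.d. $\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$. The phases $U,U'$ are i.i.d. with zero mean and unit modulus.

(ii) The fading coefficients may depend on one another, and each of their moments is bounded uniformly in $i$. The mean gains satisfy $\mathbb E|\xi_{jk}(r)|^2=\mathbb E|\xi'_{jk}(r)|^2=G_{jk,i}=G_{kj,i}$.

(iii) The Laplacian $L_i$ with edge weights $\gamma PG_{jk,i}$ has its second smallest eigenvalue bounded away from zero.

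When $\tau_i\equiv0$, the data symbols of coordinate $m$ consume the energy $BP\,E_n$ in $n$ iterations, where

$$S_i:=\mathbf 1^Tx_i,\qquad E_n:=\sum_{i\le n}S_i .$$

We do not count the pilots, since their cost does not depend on sparsity. We also set

$$t_n:=\sum_{i\le n}\beta_i,\qquad s^2:=\gamma^2\sigma^4/B .$$

## IV. Limits of Superiorization

Our first result holds for all problems and perturbations covered by the assumptions.

**Theorem 1.** Let Assumptions 1 and 2 hold. Then the following statements hold a.s.

(i) Let $\mathcal Z$ be the set of iterations $i$ at which some $\lambda_{k,i}$ has a zero entry. Then $\sum_{i\in\mathcal Z}\beta_i<\infty$, and hence $|\mathcal Z\cap[1,n]|=o(1/\beta_n)$.

(ii) For every coordinate, $E_n/t_n^2\to\infty$.

(iii) If in addition $\sum_i\beta_i^2\log^2(2+t_i)<\infty$, then for every coordinate

$$\sum_n\frac{\beta_nt_n}{1+E_n}<\infty .$$

*Proof.* See Section VIII-B.

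To show that these bounds are sharp, we consider a coordinate that the problem leaves free to be zero.

**Definition 2.** Coordinate $m$ is *idle* if no $\Theta_{k,i}$ depends on it and every $T_{k,i}$ acts on it by projection onto $[0,1]$. *Soft thresholding* is the rule $\pi_{k,i}=-\zeta_i\mathbf 1$.

Soft thresholding treats all coordinates alike, so it does not need to know which ones are idle.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let coordinate $m$ be idle. Let $(\beta_i)$ have order $i^{-a}$ with $1/2<a<1$. Let $(\zeta_i)$ be deterministic and summable, of order $i^{-b}$ with $b<a+1/2$. Define

$$H_n:=\sum_{i\le n}\frac{\beta_i^2}{\zeta_i},\qquad (N_-,N_+):=\begin{cases}(1,1),&b>3a/2,\\(1,N),&b=3a/2,\\(N,N),&b<3a/2.\end{cases}$$

(i) If $\limsup_i|\pi_{k,i}[m]|/\zeta_i\le1$ a.s. for every $k$, then a.s.

$$\liminf_{n\to\infty}E_n/H_n\ge N_-s^2/2 .$$

(ii) Suppose that the scheme starts at iteration $i_0$ with $h_{k,i_0}[m]=0$ for all $k$, and uses soft thresholding. With probability at least $1-C/i_0$,

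$$\limsup_{n\to\infty}\frac{E_n}{H_n}\le\frac{N_+s^2}{2},\qquad \liminf_{n\to\infty}\frac{|\mathcal Z\cap[1,n]|}{\sum_{i\le n}\zeta_i/\beta_i}>0. \tag{3}$$

(iii) There is a local rule, acting only on coordinate $m$, that produces bounded perturbations satisfying the budget in (i) and for which (3) holds a.s. from any starting point.

*Proof.* See Section VIII-C.

*Remark 2.* In physical units, the minimum for $b\ne3a/2$ is asymptotic to $\frac12N_*P\gamma^2\sigma^4H_n$, where $N_*=N_-=N_+$. For a given $\gamma$, it does not depend on $B$, the graph, or the fading law. No reweighting, memory, or coordination among agents improves on soft thresholding with the same budget.

The factor $N_*$ comes from comparing two scales. The coordinate is held at a height of order $\beta_i^2/\zeta_i$, and consensus keeps the agents within about $\sqrt{\beta_i}$ of each other. If the height is the larger scale, the agents move together and average their noise. Otherwise each agent has to counter its own noise. For $a<2/3$ only the first case occurs, because summability forces $b\ge1$.

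**Corollary 1.** Let Assumptions 1 and 2 hold, with $(\beta_i)$ of order $i^{-a}$ and $1/2<a<1$. Let $\omega$ be positive, nondecreasing, and continuously differentiable, with $t\omega'(t)/\omega(t)\to0$.

If $\int^\infty dt/(t\omega(t))=\infty$, then the event $\{E_n=O(t_n^2\omega(t_n))\}$ has probability zero for every coordinate and every perturbation rule. If the integral is finite, then on an idle coordinate some bounded perturbations give this event probability one.

*Proof.* See Section VIII-D.

The restriction on $b$ in Theorem 2 is essential. Budgets that decay faster, including geometric ones, do not even produce a zero in the limit.

**Proposition 1.** Let Assumptions 1 and 2 hold, let coordinate $m$ be idle, and let $(\beta_i)$ have order $i^{-a}$. Suppose that $\sup_{k,i}|\pi_{k,i}[m]|/\zeta_i<\infty$ a.s., where $(\zeta_i)$ is positive and deterministic and

$$\sum_{i\ge n}\zeta_i=O\Big(\Big(\sum_{i\ge n}\beta_i^2\Big)^{1/2}\Big).$$

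Then a.s. $S_i$ has a positive limit, and so does $E_n/n$.

*Proof.* See Section VIII-D.

## V. Over-the-Air Computation with a Dead Zone

Theorem 1 shows that the state cannot stay very close to zero. One can instead let the state fluctuate and stop paying for small values. Accordingly, we now allow $\tau_i>0$. An agent sends no data on a coordinate whose value is at most $\tau_i$. It also uses the thresholded value for itself in (2), which keeps the expected exchange symmetric.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\tau_i\downarrow0$.

(i) A.s., the estimates $h_{k,i}$ of all agents converge to a common point. If $\inf_{k,i}\mu_{k,i}>0$ and the subgradients $\Theta'_{k,i}$ are bounded a.s., then also $\sum_i\Theta_{k,i}(h_{k,i})<\infty$ a.s.

(ii) If $\sum_i\beta_i^2/(\beta_i+\tau_i)=\infty$, then a.s. data are transmitted on every coordinate infinitely often.

(iii) Let $(\beta_i)$ have order $i^{-a}$ with $1/2<a<1$, and let $\tau_i=i^{-c}$ with $0<c<2a-1$. Start from zero at iteration $i_0$, and use soft thresholding with $\zeta_i=1/(i\log^2(i+1))$. For each idle coordinate, with probability at least $1-C/i_0$, no data are ever transmitted on it.

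*Proof.* See Section VIII-E.

For $\beta_i\asymp i^{-a}$ and $\tau_i=i^{-c}$, part (ii) applies whenever $c\ge2a-1$. The exponent in part (iii) is therefore exact.

## VI. Exemplary Application

The experiments in [1] and [2] use $\beta_i=\lfloor i/50\rfloor^{-0.51}$, so that $t_n\asymp n^{0.49}$. Under our assumptions, these step sizes have the following consequences.

- For every summable perturbation rule, only $o(n^{0.51})$ of the first $n$ iterations contain any zero entry. On an idle coordinate, order $n^{0.51}/\log^2n$ such iterations are attainable.
- Every coordinate has $E_n/n^{0.98}\to\infty$. On an idle coordinate, $E_n=O(n^{0.98}\log^pn)$ is attainable if and only if $p>1$.
- With a budget $O(i^{-1.01})$, an idle coordinate converges to a positive value, and its energy is linear in $n$.

These statements are asymptotic, and they do not contradict the simulations. Moreover, the weights $\zeta_i$ used in those simulations decay like $1/i$ and are not summable. Our results show that, under the assumptions of Section III, no summable choice could sustain a positive fraction of zeros.

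## VII. Conclusions

Under receiver noise and an interior condition, summable perturbations cannot keep OTA-C iterates sparse, and the data energy of every coordinate grows faster than $t_n^2$. On idle coordinates, with regularly decaying step sizes of exponent in $(1/2,1)$, we found the attainable growth rates and the optimal constant away from $b=3a/2$. A dead zone in the encoder removes the energy barrier there. We have not determined the constant at $b=3a/2$, and we have not treated half-duplex operation or nonreciprocal mean gains.

## VIII. Supplementary Material

### A. Auxiliary results

The three lemmas in this subsection hold for any dead zone. For a fixed coordinate $m$, define

$$y_i:=(y_{k,i}[m])_{k},\qquad n_i:=y_i-\mathbb E_iy_i,\qquad \nu_i:=\mathbf 1^Tn_i .$$

The function $f_i$ is applied entrywise.

**Lemma 1.** The following properties hold.

(a) $\mathbb E_iy_i=-L_if_i(x_i)$, so that $\mathbf 1^Ty_i=\nu_i$. Moreover, $\mathbb E_i\|y_i\|^p\le C_p$ for every $p\ge1$.

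(b) $\mathbb E_in_in_i^T\succeq s^2I$, and $\|\mathbb E_iy_iy_i^T-s^2I\|\le C\|x_i\|^{1/2}$.

(c) On $\{x_{k,i}=0\}$, we have $\mathbb P_i(y_{k,i}[m]\le-\gamma\sigma^2/2)\ge c_0$.

(d) $x^TL_if_i(x)\ge f_i(x)^TL_if_i(x)\ge0$ for all $x$.

*Proof.* (a) The random phases remove the cross terms from the expected energies in (2). The moment bounds follow from Assumption 2 and $x_i\in[0,1]^N$.

(b) Condition on everything except the noise in the data symbols. The entries of $y_i$ are then independent. Since $\operatorname{Var}|z+w|^2=\sigma^4+2|z|^2\sigma^2$ for $w\sim\mathcal{CN}(0,\sigma^2)$, each has variance at least $s^2$. This gives the first claim.

The variables $\gamma(B^{-1}\sum_r|w_k(r)|^2-\sigma^2)$ are independent and centered, with variance $s^2$. They differ from the entries of $y_i$ by at most $C\|x_i\|^{1/2}$ in conditional $L^2$ norm. This gives the second claim.

(c) The pilot term in (2) vanishes. By Markov's inequality, with probability at least $1/2$ the noiseless parts of all $q_k(r)$ have modulus at most a constant. Given such values, the events $|q_k(r)|^2\le\sigma^2/2$ are independent, and their probabilities are bounded away from zero.

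(d) Since $f_i$ is nondecreasing and 1-Lipschitz, $(x_j-x_k)(f_i(x_j)-f_i(x_k))\ge(f_i(x_j)-f_i(x_k))^2$. Sum this over the weighted edges. ∎

**Lemma 2.** A.s., the series $\sum_i\|\alpha_{k,i}\|$ and $\sum_i\|\lambda_{k,i}-h_{k,i}\|$ converge for every $k$. For every coordinate, $\sum_i\beta_ix_i^TL_if_i(x_i)<\infty$ a.s.

*Proof.* Suppose that $\|h'-v\|\le\|h-v\|$ for all $v$ in the ball of Assumption 1(i). If $h'\ne h$, take $v=u+\varrho(h-h')/\|h-h'\|$ and expand the squares to get

$$2\varrho\|h'-h\|\le\|h-u\|^2-\|h'-u\|^2. \tag{4}$$

This applies to $T_{k,i}$. It also applies to the APSM step, because the subgradient inequality gives

$$\|h_{k,i}-\alpha_{k,i}-v\|^2\le\|h_{k,i}-v\|^2-\mu_{k,i}(2-\mu_{k,i})\Theta_{k,i}(h_{k,i})^2/\|\Theta'_{k,i}\|^2$$

whenever $\Theta_{k,i}(v)=0$ and $\Theta'_{k,i}\ne0$.

Put $\tilde h:=h_{k,i}-\alpha_{k,i}+\pi_{k,i}$ and omit the indices. Using (4) twice gives

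$$2\varrho(\|\alpha\|+\|\lambda-\tilde h\|)\le\|h-u\|^2-\|\lambda-u\|^2+2\|\pi\|\|h-u\|+\|\pi\|^2. \tag{5}$$

By Lemma 1(a), $\sum_i\beta_i^2\|y_{k,i}\|^2<\infty$ a.s. Thus $(h_{k,i})$ is bounded a.s., and the last two terms of (5) are summable.

The consensus step changes the contribution of coordinate $m$ to $\sum_k\|\lambda_{k,i}-u\|^2$ by

$$-2\beta_ix_i^TL_if_i(x_i)+2\beta_i(x_i-u[m]\mathbf 1)^Tn_i+\beta_i^2\|y_i\|^2 .$$

The first term is nonpositive. The other two form a.s. convergent series, the middle one by (P1). Sum (5) over $k$ and $i$ and telescope to obtain all the claims. ∎

In particular,

$$S_{i+1}=S_i+\beta_i\nu_i+\Delta_i,\qquad\sum_i|\Delta_i|<\infty\ \text{ a.s.}, \tag{6}$$

so $S_i$ converges a.s.

**Lemma 3.** Let $W_i\ge1$ be $\mathcal F_i$-measurable, and suppose that $\varepsilon_i:=\beta_iW_i$ has finite total variation a.s. Then a.s.

$$\sum_{i:\,S_i\le\beta_iW_i}\beta_i/W_i<\infty .$$

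*Proof.* Let $\phi_i(z):=(z^2+\varepsilon_i^2)^{1/2}$. By convexity,

$$R_i:=\phi_i(S_i+\beta_i\nu_i)-\phi_i(S_i)-\phi_i'(S_i)\beta_i\nu_i\ge0 .$$

The function $(z^2+\varepsilon^2)^{1/2}$ is 1-Lipschitz in each argument, so (6) gives

$$\phi_{i+1}(S_{i+1})-\phi_i(S_i)\ge R_i+\phi_i'(S_i)\beta_i\nu_i-|\Delta_i|-|\varepsilon_{i+1}-\varepsilon_i| .$$

The sequence $\phi_i(S_i)$ is bounded a.s., and $\sum_i\phi_i'(S_i)\beta_i\nu_i$ converges by (P1). Hence $\sum_iR_i<\infty$ a.s.

By Lemma 1, $\mathbb E_i\nu_i^2\ge Ns^2$ and $\mathbb E_i\nu_i^4\le C$. So there is a constant $K$ with $\mathbb E_i[\nu_i^2\,1\{|\nu_i|\le K\}]\ge Ns^2/2$.

Suppose that $S_i\le\varepsilon_i$ and $|\nu_i|\le K$. Since $\beta_i\le\varepsilon_i$, the segment from $S_i$ to $S_i+\beta_i\nu_i$ lies in $\{|z|\le(1+K)\varepsilon_i\}$. On that set $\phi_i''\ge c_0/\varepsilon_i$. Therefore

$$R_i\ge\frac{c_0}{2}\,\frac{\beta_i}{W_i}\,\nu_i^2\,1\{|\nu_i|\le K\}\,1\{S_i\le\varepsilon_i\}.$$

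The right side is bounded, and (P3) applied to it proves the lemma. ∎

### B. Proof of Theorem 1

*Part (i).* Suppose that $x_{k,i}=0$ and $y_{k,i}[m]\le-\gamma\sigma^2/2$. Then $h_{k,i+1}[m]\le-\gamma\sigma^2\beta_i/2$, while $\lambda_{k,i+1}[m]\ge0$. By Lemma 2, the sum of $\beta_i$ over such iterations is finite a.s.

Lemma 1(c) and (P3) now give $\sum_i\beta_i1\{x_{k,i}=0\}<\infty$. Sum over $k$ and $m$. The bound on the number of iterations follows from (P2).

*Part (ii).* Fix $K>0$ and take $W_i=1+Kt_i$. The nonnegative sequence $\beta_iW_i$ increases by at most $K\beta_{i+1}^2$ per step, so it has finite total variation. Lemma 3 and (P2) give

$$\sum_{i\le n}\beta_i1\{S_i\le\beta_iW_i\}=o(t_n).$$

Since $\sum_{i\le n}\beta_it_i\ge t_n^2/2$, we obtain

$$E_n\ge K\sum_{i\le n}\beta_it_i\,1\{S_i>\beta_iW_i\}\ge(K/2-o(1))\,t_n^2 .$$

Let $K\to\infty$ through the integers.

*Part (iii).* Let $I_\ell:=\{i:2^\ell\le t_i<2^{\ell+1}\}$. For $\ell\ge1$, the sum of $\beta_i$ over $I_\ell$ lies between $2^{\ell-1}$ and $2^{\ell+1}$. Let $A_\ell$ be one plus the sum of $S_i$ over all iterations before $I_\ell$, and put $Q_\ell:=4^\ell/A_\ell$. The terms of the series in (iii) with $n\in I_\ell$ add up to at most $4Q_\ell$. It therefore suffices to prove $\sum_\ell Q_\ell<\infty$.

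For $i\in I_\ell$ with $\ell\ge2$, set

$$W_i=\bar W_\ell:=1+\min\{32\cdot2^{-\ell}A_\ell,\ 2^\ell\ell^2\},$$

and set $W_i=1$ at earlier times. Within each block $\beta_iW_i$ is nonincreasing. Also, $2^{\ell-2}\max_{I_\ell}\beta_i\le\sum_{I_{\ell-1}}\beta_i^2$. Hence the total variation of $\beta_iW_i$ is at most $C+C\sum_\ell\ell^2\sum_{I_{\ell-1}}\beta_i^2$, which is finite by hypothesis.

Call $\ell$ *low* if the indices $i\in I_\ell$ with $S_i\le\beta_i\bar W_\ell$ have total step size at least $2^{\ell-2}$. Lemma 3 gives $\sum_{\ell\text{ low}}2^\ell/\bar W_\ell<\infty$. Since $2^\ell/\bar W_\ell\ge\frac12\min\{2^\ell,Q_\ell/32\}$, it follows that $\sum_{\ell\text{ low}}Q_\ell<\infty$.

If $\ell$ is not low, then $A_{\ell+1}\ge2^{\ell-2}\bar W_\ell\ge\min\{8A_\ell,4^{\ell-1}\ell^2\}$. In every case $Q_{\ell+1}\le4Q_\ell$. Thus

$$Q_{\ell+1}\le\tfrac12Q_\ell+16/\ell^2+4Q_\ell\,1\{\ell\text{ low}\},$$

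and $\sum_\ell Q_\ell<\infty$ follows. ∎

### C. Proof of Theorem 2

On an idle coordinate, $x_{k,i+1}$ is the projection onto $[0,1]$ of $x_{k,i}+\beta_iy_{k,i}[m]+\pi_{k,i+1}[m]$. Define

$$e_i:=\frac{\beta_i^2}{\zeta_i},\qquad\theta_i:=\frac{\zeta_i}{\beta_i},\qquad X_i:=\frac{x_i}{e_i},\qquad Y_i:=\mathbf 1^TX_i,\qquad\kappa:=1+2a-2b\in(0,1).$$

Then $\beta_i/e_i=\theta_i$ and $\zeta_i/e_i=\theta_i^2$. The sequence $\theta_i^2$ has order $i^{\kappa-1}$. The sequence $e_i$ has order $i^{b-2a}$, with $-1<b-2a<0$. Fix $\delta>0$ such that $8\delta<\kappa$ and $\delta<2a-b$. In particular, $i^{2\delta-1}=o(\theta_i^2)$.

**Lemma 4.** Let $(v_i)$ have order $i^p$ with $p>-1$. Let $|F_i|\le Ci^{2\delta}$, and let $(d_i)$ be martingale differences with $\mathbb Ed_i^2\le Ci^{4\delta}$. Suppose that a.s., for all large $i$,

$$F_{i+1}-F_i\ge\theta_i^2g_i+\theta_id_i .$$

Then $\limsup_n\sum_{i\le n}v_ig_i\big/\sum_{i\le n}v_i\le0$ a.s.

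*Proof.* Put $V_n:=\sum_{i\le n}v_i=n^{p+1+o(1)}$. Multiply the inequality by $v_i/\theta_i^2$, which has order $i^{p+1-\kappa}$, and sum over $i$. Summation by parts bounds the left side in absolute value by $n^{(p+1-\kappa+2\delta)_++o(1)}=o(V_n)$.

The $i$th term of the series $\sum_iv_id_i/(\theta_iV_i)$ has second moment at most $i^{-1-\kappa+4\delta+o(1)}$. By (P1) and (P2), $\sum_{i\le n}v_id_i/\theta_i=o(V_n)$ a.s. ∎

In applying Lemma 4, we replace each term of a Taylor expansion in $y_i$ by its conditional mean and collect the differences in $\theta_id_i$. Lemma 1(a) supplies the required moment bound.

**1) Proof of part (i).** Fix $\eta\in(0,1)$ and put $K=1/\eta$. Take a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[0,K]$, vanishes outside $(-\eta,2K)$, and satisfies $|\chi'|\le2/K$ on $[K,2K]$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(z)=(z+\eta)\chi(z)$.

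Then $\varphi$ is bounded, nondecreasing, and constant on $[2K,\infty)$. Moreover, $\varphi''=1$ on $[0,K]$ and $\varphi''\ge-6$ on $[K,\infty)$. Hence, for $z\ge0$ and $0\le V_0\le V\le C$,

$$0\le\varphi'(z)\le z+\eta,\qquad\varphi''(z)V\ge V_0-C_0\eta z, \tag{7}$$

where $C_0=7C$ does not depend on $\eta$. The $o(1)$ terms below may depend on $\eta$.

For all large $i$, we have

$$\varphi(Y_{i+1})\ge\varphi\big(Y_i+\theta_i\nu_i-(1+\eta)N\theta_i^2\big)-C/i. \tag{8}$$

To see this, note first that the perturbations lower $S_i$ by at most $(1+\eta)N\zeta_i$, and that clipping at 0 only raises it. If some entry is clipped at 1, then $Y_{i+1}\ge1/e_{i+1}>2K$, and $\varphi(Y_{i+1})$ is maximal. Finally, changing the scale from $e_i$ to $e_{i+1}$ costs $O(1/i)$, because $z\varphi'(z)$ is bounded.

Expand (8) to second order, with the third derivative controlling the remainder. Use (7) with $V=\mathbb E_i\nu_i^2\ge Ns^2$. The hypothesis of Lemma 4 then holds with $F_i=\varphi(Y_i)$ and

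$$g_i=\tfrac12Ns^2-\tfrac12C_0\eta Y_i-(1+\eta)N(Y_i+\eta)-o(1).$$

Take $v_i=e_i$, so that $\sum_{i\le n}v_iY_i=E_n$ and $\sum_{i\le n}v_i=H_n$. Letting $\eta\to0$ along a sequence gives $\liminf E_n/H_n\ge s^2/2$.

Now let $b<3a/2$, and use $F_i=\sum_k\varphi(X_{k,i})$. The argument for (8) gives

$$\varphi(X_{k,i+1})\ge\varphi\big(X_{k,i}+\theta_iy_{k,i}[m]-(1+\eta)\theta_i^2\big)-C/i .$$

By Lemma 1(a), $\mathbb E_iy_{k,i}[m]\ge-Ce_iX_{k,i}$. The first-order consensus term is therefore at least $-C\theta_ie_i$. This is $o(\theta_i^2)$, because $e_i/\theta_i=\beta_i^3/\zeta_i^2\to0$. Using (7) with $V=\mathbb E_iy_{k,i}[m]^2\ge s^2$, we can take

$$g_i=\tfrac12Ns^2-\tfrac12C_0\eta Y_i-(1+\eta)(Y_i+N\eta)-o(1).$$

Lemma 4 gives $\liminf E_n/H_n\ge Ns^2/2$.

**2) A capped rule.** For parts (ii) and (iii), we analyze the rule

$$\pi_{k,i}[m]=-\max\{\zeta_i,\ h_{k,i}[m]-e_ii^\delta\},\qquad i\ge i_0. \tag{9}$$

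Here $i_0$ is large enough that $e_ii^\delta<1$ for all $i\ge i_0$. The rule is soft thresholding followed by a cap at $e_ii^\delta$. Put

$$Z_i:=X_i+\theta_iy_i-(\zeta_{i+1}/e_i)\mathbf 1,\qquad\text{where }\ \zeta_{i+1}/e_i=\theta_i^2(1+O(1/i)).$$

Then $x_{i+1}/e_i$ is the projection of $Z_i$ onto a cube $[0,z]^N$, and $0\le X_{k,i}\le i^\delta$.

We need an elementary fact about recursions. Suppose that

$$u_{i+1}\le(1-c_i)u_i+c_iv_i,\qquad0<c_i\le1,\qquad ic_i\to\infty,\qquad v_{i+1}/v_i=1+O(1/i). \tag{10}$$

If $i_0$ is large, induction gives $u_i\le\max\{2,u_{i_0}/v_{i_0}\}\,v_i$ for all $i\ge i_0$.

**Lemma 5.** Under (9), with any dead zone and with $i_0$ large, $\mathbb P(\max_kX_{k,i}=i^\delta)\le Ci^{-2}$. If $x_{i_0}=0$, then $C$ does not depend on $i_0$.

*Proof.* Let $p$ be a positive integer. We have $X_i^T\mathbb E_iy_i\le0$ by Lemma 1(d), and $\mathbf 1^TX_i\ge\|X_i\|$. Taylor's formula and Young's inequality give, for large $i$,

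$$\begin{aligned}\mathbb E_i\|Z_i\|^{2p}&\le\|X_i\|^{2p}-p\theta_i^2\|X_i\|^{2p-1}+C\theta_i^2(1+\|X_i\|^{2p-2})\\&\le\|X_i\|^{2p}-\tfrac p2\theta_i^2\|X_i\|^{2p-1}+C\theta_i^2 .\end{aligned}$$

Also, $\|X_{i+1}\|\le(1+C/i)\|Z_i\|$ and $\|X_i\|\le\sqrt N\,i^\delta$. Since $i^{1-\delta}\theta_i^2\to\infty$, the sequence $u_i=\mathbb E\|X_i\|^{2p}$ satisfies (10) with $c_i=c_0\theta_i^2i^{-\delta}$ and $v_i=Ci^\delta$. Hence $\mathbb E\|X_i\|^{2p}\le Ci^\delta$. Apply Markov's inequality with $(2p-1)\delta\ge2$. ∎

By the Borel–Cantelli lemma, the cap is reached only finitely often a.s. Thus (9) gives bounded perturbations that satisfy the budget in part (i). If $x_{i_0}=0$, then with probability at least $1-C/i_0$ the cap is never reached. On that event, (9) and soft thresholding produce the same trajectory in coordinate $m$ from the same channel variables. Parts (ii) and (iii) therefore follow once we prove that (3) holds a.s. under (9).

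**3) The upper bound on the energy.** The cap makes $x_i\to0$ uniformly. By Lemma 1(b), $\mathbb E_iy_iy_i^T=s^2I+o(1)$.

Take $F_i=\|X_i\|^2/2$. Then $F_{i+1}\le\|Z_i\|^2/2+Ci^{2\delta-1}$. Since $X_i^T\mathbb E_iy_i\le0$, we obtain

$$F_{i+1}-F_i\le\theta_i^2\big(Ns^2/2-Y_i+o(1)\big)+\theta_id_i .$$

Lemma 4, applied to $-F_i$ with $v_i=e_i$, gives $\limsup E_n/H_n\le Ns^2/2$.

Now let $b>3a/2$. Define $\Pi:=I-\mathbf 1\mathbf 1^T/N$ and

$$D_i:=\|\Pi x_i\|^2=\frac1{2N}\sum_{j,k}(x_{j,i}-x_{k,i})^2 .$$

All agents apply the same 1-Lipschitz map after the consensus step, so $D_{i+1}\le\|\Pi(x_i+\beta_iy_i)\|^2$. Assumption 2(iii) gives $x_i^TL_ix_i\ge c_0D_i$. For each positive integer $p$ and all large $i$, it follows that

$$\mathbb E_iD_{i+1}^p\le D_i^p-c_0\beta_iD_i^p+C\beta_i^2D_i^{p-1}+C\beta_i^{2p}\le(1-\tfrac12c_0\beta_i)D_i^p+C\beta_i^{p+1}.$$

By (10), $\mathbb ED_i^p\le C\beta_i^p$. The ratio $\sqrt{\beta_i}/e_i=i^{3a/2-b+o(1)}$ decays polynomially. Markov's inequality with large $p$ and the Borel–Cantelli lemma give $\sqrt{D_i}=o(e_i)$ a.s.

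Fix $\eta>0$ and take $F_i=(Y_i-\eta)_+^2/(2N)$. If some entry of $x_{i+1}$ is zero, then $S_{i+1}\le C\sqrt{D_{i+1}}$, so $F_{i+1}=0$ for large $i$. If no entry is zero, then $S_{i+1}/e_i\le\mathbf 1^TZ_i$. In both cases, a.s. for all large $i$,

$$F_{i+1}\le(\mathbf 1^TZ_i-\eta)_+^2/(2N)+Ci^{2\delta-1}.$$

We have $\mathbf 1^TZ_i=Y_i+\theta_i\nu_i-N\theta_i^2(1+O(1/i))$ and $\mathbb E_i\nu_i^2=Ns^2+o(1)$. Since $z_+^2/2$ has a 1-Lipschitz derivative,

$$F_{i+1}-F_i\le\theta_i^2\big(s^2/2-(Y_i-\eta)_++o(1)\big)+\theta_id_i .$$

Lemma 4 gives $\limsup E_n/H_n\le s^2/2+\eta$, and $\eta$ is arbitrary.

**4) The number of zeros.** Under the cap, $x_{k,i}$ decays polynomially, and the pilot energy has bounded moments of all orders. Hence the pilot term in (2) tends to zero a.s., and $y_{k,i}[m]\ge-\gamma\sigma^2-o(1)$.

Thus, for large $i$, each entry of $Z_i$ is at least $-C\theta_i$. A negative entry implies $i+1\in\mathcal Z$. Therefore

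$$Y_{i+1}-Y_i\le\theta_i\nu_i-(N-o(1))\theta_i^2+C\theta_i\,1\{i+1\in\mathcal Z\}.$$

Apply Lemma 4 to $-Y_i$ with $v_i=\theta_i$, whose exponent is $a-b>-1/2$. The result is

$$C\,|\mathcal Z\cap[1,n+1]|\ge(N-o(1))\sum_{i\le n}\theta_i .$$

This completes the proof of (3). ∎

### D. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Put $\zeta_i:=\beta_i/(t_i\omega(t_i))$. The sequences $(\beta_i)$ and $(1/(t_i\omega(t_i)))$ are nonincreasing, so $\sum_i\zeta_i$ converges if and only if $\int^\infty dt/(t\omega(t))$ does.

If $E_n=O(t_n^2\omega(t_n))$ with positive probability, Theorem 1(iii) forces this series to converge. This proves the first claim.

Conversely, suppose that the series converges. Since $t_{i+1}/t_i\le1+1/i$, the sequence $(t_i)$ has order $i^{1-a}$, and $(\omega(t_i))$ has order $i^0$. So $(\zeta_i)$ has order $i^{-1}$. Theorem 2(iii) applies, with $H_n=\sum_{i\le n}\beta_it_i\omega(t_i)\le t_n^2\omega(t_n)$. ∎

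*Proposition 1.* Put $V_n:=\sum_{i\ge n}\beta_i^2$ and $\mathcal M_n:=\sum_{i\ge n}\beta_i\nu_i$. On the event $\{S_i\to0\}$, clipping at 1 eventually stops. For large $n$, we then have

$$0=\lim_iS_i\ge S_n+\mathcal M_n-\sum_{i>n}\sum_k|\pi_{k,i}[m]| ,$$

so $\limsup_n\mathcal M_n/\sqrt{V_n}<\infty$ on that event. We show that this upper limit is infinite a.s.

Let $I$ be a finite or infinite interval of indices, and put $V_I:=\sum_{I}\beta_i^2$ and $\mathcal M_I:=\sum_I\beta_i\nu_i$. Condition on the past at the start of $I$. Then $\mathcal M_I$ has mean zero and second moment at least $Ns^2V_I$. By Burkholder's inequality, its fourth moment is at most $CV_I^2$. Hölder's inequality gives

$$\mathbb E(\mathcal M_I)_+=\tfrac12\mathbb E|\mathcal M_I|\ge c_0\sqrt{V_I}.$$

By the Paley–Zygmund inequality, there is a constant $c_1>0$ such that $\mathcal M_I\ge c_1\sqrt{V_I}$ with conditional probability at least $c_1$.

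Since $\beta_{i+1}/\beta_i\to1$, we have $\beta_n^2=o(V_n)$. For a fixed integer $J$ and large $n$, we can therefore split $[n,\infty)$ into $J$ intervals, each with $V_I\ge V_n/(2J)$. Successive conditioning gives

$$\mathbb P_n\big(\mathcal M_n\ge c_1\sqrt{JV_n/2}\big)\ge c_1^J .$$

By (P4), this event occurs infinitely often a.s. As $J$ is arbitrary, $\mathbb P(S_i\to0)=0$. Since $S_i$ converges by (6), its limit is positive a.s. ∎

### E. Proof of Theorem 3

*Part (i).* Fix a coordinate. Its average $S_i/N$ converges by (6). With $\Pi$ and $D_i$ as in Section VIII-C,

$$D_{i+1}-D_i=-2\beta_ix_i^TL_if_i(x_i)+2\beta_i(\Pi x_i)^Tn_i+\beta_i^2\|\Pi y_i\|^2+O\Big(\sum_k\|\lambda_{k,i+1}-h_{k,i+1}\|\Big),$$

where the implied constant is finite a.s. By Lemma 2 and (P1), each term on the right forms an a.s. convergent series. Hence $D_i$ converges.

Lemma 1(d), Lemma 2, and Assumption 2(iii) give $\sum_i\beta_i\|\Pi f_i(x_i)\|^2<\infty$. Since $\sum_i\beta_i=\infty$ and $\|f_i(x_i)-x_i\|\le\sqrt N\tau_i\to0$, the limit of $D_i$ is zero. Thus all $\lambda_{k,i}$ converge to a common point. By Lemma 2, so do all $h_{k,i}$.

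Finally, $\Theta_{k,i}(h_{k,i})=\|\alpha_{k,i}\|\|\Theta'_{k,i}\|/\mu_{k,i}$. This also holds when $\Theta'_{k,i}=0$, since $h_{k,i}$ then minimizes the cost. Lemma 2 shows that the costs are summable.

*Part (ii).* Apply Lemma 3 with $W_i=1+N\tau_i/\beta_i$. The sequence $\beta_iW_i=\beta_i+N\tau_i$ is nonincreasing. If a coordinate is eventually silent, then $S_i\le N\tau_i$ for all large $i$. If this had positive probability, Lemma 3 would give $\sum_i\beta_i^2/(\beta_i+N\tau_i)<\infty$, contrary to the hypothesis.

*Part (iii).* Here $b=1$, and $e_i$ has order $i^{1-2a}$. Choose $\delta$ in Section VIII-C so small that also $\delta<2a-1-c$. Then $e_ii^\delta\le\tau_i$ for all large $i$.

By Lemma 5, with probability at least $1-C/i_0$ the capped process never reaches its cap. On that event it coincides with soft thresholding. Hence $x_{k,i}\le\tau_i$ for all $k$ and all $i\ge i_0$, and no data are transmitted on this coordinate. ∎
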